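# Exact Minimax Risk for Two-Groups Optimal Transport Maps from Paired Data in Gaussian Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Chan and Ghosh estimate, from $N$ noisy pairs, the optimal map from a Gaussian measure to a product of Gaussian–Laplace mixtures whose $k$th mixing weight has order $k^{-2\rho}$, $\rho>1/2$. They obtain a squared-risk bound of order $(N/\log N)^{-1+1/(2\rho)}$ and ask whether the logarithm is necessary. We show that, at any fixed positive noise level, the minimax squared risk is asymptotic to
$$K\,N^{-1+1/(2\rho)}\exp\{-\sqrt{2\log N}/(2\rho)\},$$
where $K$ is an integral of minimax risks in a Poisson regression experiment. Their estimator attains this order. We also determine the exact asymptotic risk for known symmetric alternatives satisfying von Mises-type tail conditions. For a Student alternative with $m>2$ degrees of freedom, a logarithmic loss is unavoidable exactly when $m<4\rho$. If each coordinate has its own unknown symmetric alternative with at most Laplace tails, the Laplace rate increases only by an additive $N^{-2/3}$. Under finite variance alone, the polynomial exponent for a known alternative can be halved along a subsequence, but cannot fall further.

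## 1 Introduction

A two-groups model describes each coordinate as a mixture of a Gaussian null and a rare alternative, called the slab (George and McCulloch, 1993; Johnstone and Silverman, 2004; Efron, 2008). On a function space, summable mixing weights give a non-Gaussian law at finite Cameron–Martin transport cost from a Gaussian reference. The optimal map is nonlinear and moves infinitely many coordinates.

Jin, Chan and Ghosh (2026), henceforth JCG, study this map in the paired model
$$X_i=T(Z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$
where all $Z_i$ and $\varepsilon_i$ are independent draws from the reference. Their slab is Laplace, and the $k$th weight is $c_kk^{-2\rho}$ with $c_k$ unknown in a fixed interval. Their Theorem 6.5 bounds the squared risk of a grid least-squares estimator by a multiple of $(N/\log N)^{-1+1/(2\rho)}$. They give no lower bound for this class. Their Section 8 calls for two-sided Wasserstein bounds between the mixtures, in order to decide whether the logarithm is needed.

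We prove such bounds and find the minimax risk, including its constant. The risk is smaller than $N^{-1+1/(2\rho)}$ by a factor that exceeds every power of $\log N$. The reason is that a Laplace component of weight $\theta$ overtakes the Gaussian only beyond a point $x\approx\sqrt{2\log(1/\theta)}$. To first order, the transport cost comes entirely from the mass beyond that point, which has order $\theta e^{-x}$.

The same mechanism applies to a class of regular slabs, defined in Section 2.3. If the reciprocal hazard rate of the slab tends to zero, a critical coordinate reduces to a Gaussian white-noise experiment. If it tends to infinity, the observation noise disappears from the limit, and the risk is governed by whether any design point reaches the displaced tail. The usual comparison of squared Wasserstein distances with $\sigma^2/N$ then gives the wrong order. The Laplace slab lies between these two regimes.

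We also examine how much of the model the rate depends on. For $\rho<3/2$, the Laplace rate survives when every coordinate has a different, unknown symmetric slab with at most Laplace tails. On the other hand, there are known slabs of finite variance for which the exponent $1-1/(2\rho)$ is unattainable.

Minimax rates for smooth transport maps from unpaired samples were obtained by Hütter and Rigollet (2021) and Manole et al. (2024). Ponnoprat and Imaizumi (2025) treat bounded subsets of an infinite-dimensional space. Those results concern smoothness classes, whereas the rates here come from unbounded tails.

After JCG, the closest work concerns sparse mixtures. The role of extreme observations and the occurrence of non-Gaussian limit experiments are known from detection theory (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Ditzhaus and Janssen, 2018). The variance threshold 2 for Gaussian alternatives appears in Cai, Jeng and Jin (2011), and Cai, Jin and Low (2007) estimate a single mixing weight. These papers observe direct samples from one mixture. We also use the additivity of minimax risk over product sets (Donoho, Liu and MacGibbon, 1990), convergence of experiments (Le Cam, 1986), generalized Pareto tail limits (de Haan and Ferreira, 2006), and the description of $W_2$ by a weighted negative Sobolev norm (see Peyre, 2018).

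Section 2 sets out the model. Sections 3 and 4 give the Wasserstein estimates and the exact risk. Section 5 treats least squares, unknown slabs and unpaired data, and Section 6 treats irregular slabs. Section 7 lists what remains open. All proofs are in the Supplementary Material.

## 2 Setup and regular slabs

### 2.1 Population map and paired observation model

We work in Cameron–Martin coordinates. The reference $\gamma$ is the law of an i.i.d. standard normal sequence, and $\mathcal H=\ell^2$. A *slab* is a symmetric law $\nu$ on $\mathbb R$ with a density and finite variance. Put
$$\mu_\theta=(1-\theta)N(0,1)+\theta\nu,$$
and let $M_\theta$ be the increasing map from $\mu_0$ to $\mu_\theta$. Leaving the common part of two mixtures in place gives
$$W_2^2(\mu_\theta,\mu_{\theta'})\le|\theta-\theta'|\,W_2^2(\mu_0,\nu).\tag{2}$$
The case $\theta'=0$ is the approximation bound used by JCG.

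Throughout, $\sigma>0$, $\rho>1/2$ and $I=[c_-,c_+]$ with $0<c_-<c_+\le1/3$ are fixed and known. Let
$$\theta_k=k^{-2\rho},\qquad \delta_k=c_k\theta_k,\qquad c_k\in I,\qquad T(z)=(M_{\delta_k}(z_k))_{k\ge1}.$$
This map has finite cost by (2). It is optimal from $\gamma$ to $\bigotimes_k\mu_{\delta_k}$ because it is optimal in each coordinate. For a known slab and data (1), define
$$\mathcal R_N=\inf_{\widehat T}\ \sup_{(c_k)\in I^{\mathbb N}}\mathbb E\|\widehat T-T\|^2_{L^2(\gamma;\mathcal H)}.$$
Constants $C$, and those implicit in $\asymp$, may depend on $\nu,\sigma,\rho,I$. The symbol $\sim$ means that the ratio tends to one. Unlabelled norms are Lebesgue $L^2$ norms.

### 2.2 Quantile coordinates

For $t\ge0$ write
$$P(t)=\mu_0(|y|>t),\qquad S(t)=\nu(|y|>t),\qquad S_\theta=(1-\theta)P+\theta S.$$
Let $p,s,s_\theta$ be their negative derivatives, and let $q_\theta=S_\theta^{-1}$. Then $M_\theta(z)=\operatorname{sgn}(z)\,q_\theta(P(|z|))$ and $\|q_\theta-q_{\theta'}\|=W_2(\mu_\theta,\mu_{\theta'})$.

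Set $U_{ik}=P(|Z_{ik}|)$ and $Y_{ik}=\operatorname{sgn}(Z_{ik})(X_{ik}-Z_{ik})$. Apart from independent ancillary signs, the data are
$$Y_{ik}=(q_{\delta_k}-q_0)(U_{ik})+\sigma\xi_{ik},\tag{3}$$
with independent uniform $U_{ik}$ and standard normal $\xi_{ik}$. Projecting an estimated displacement onto odd coordinatewise fields cannot increase its loss. We may therefore take the loss to be $\sum_k\|\widehat q_k-q_{\delta_k}\|^2$.

### 2.3 Tail conditions

**Definition 2.1.** A slab is *regular* if its density is positive and continuous, its reciprocal hazard rate $a=S/s$ is continuously differentiable for large $t$, and, as $t\to\infty$,
$$a'(t)\to\kappa\in[0,\tfrac12),\qquad \frac1{t\,a(t)}\to\beta\in[0,\tfrac12),\qquad a(t)\to a_*\in[0,\infty].$$

The first limit is the von Mises condition. At most one of $\kappa,\beta$ is nonzero, and $a_*>0$ forces $\beta=0$. Examples include densities proportional to $e^{-|y|^\alpha}$ with $0<\alpha<2$, Student laws with more than two degrees of freedom, and centered Gaussian laws with variance greater than two.

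Put $b=1/(1-\beta)$. Since $(\log(P/S))'(t)\sim-t/b$, for small $\theta$ there is a unique crossing point $x_\theta$ with $P(x_\theta)=\theta S(x_\theta)$. Define
$$\lambda_\theta=P(x_\theta),\qquad a_\theta=a(x_\theta),\qquad w_\theta=\lambda_\theta a_\theta^2.$$
These are the scales of the displaced mass, its displacement and its cost. We have $dx_\theta/d\log\theta\sim-b/x_\theta$, and hence, as $\theta\downarrow0$,
$$\frac{d\log\lambda_\theta}{d\log\theta}\to b,\qquad \frac{d\log a_\theta}{d\log\theta}\to-b\kappa\beta=0.\tag{4}$$
Fix $\theta_0\le1/2$ such that the logarithmic derivatives of $\lambda_\theta$ and $w_\theta$ are at least $1/2$ on $(0,\theta_0]$. Set $w_\theta=w_{\theta_0}$ for $\theta>\theta_0$.

## 3 Wasserstein distances between the mixtures

The rescaled displacement converges to a profile $F$ on $(0,\infty)$. If $\beta=0$, let
$$F(v)=(v^{-\kappa}-1)_+/\kappa,$$
read as $\log_+(1/v)$ when $\kappa=0$. If $\beta>0$, let $F(v)$ be the solution of $e^{-F/\beta}+v^{\beta-1}e^{-F}=1$. Put $f_c(v)=F(v/c^b)$ for $c>0$, and $f_0=0$.

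**Theorem 3.1.** For a regular slab, uniformly over $0\le\theta'<\theta\le1$,
$$W_2^2(\mu_\theta,\mu_{\theta'})\asymp(1-\theta'/\theta)^2\,w_\theta.$$
Moreover, for fixed $c,c'\ge0$,
$$W_2^2(\mu_{c\theta},\mu_{c'\theta})/w_\theta\longrightarrow\|f_c-f_{c'}\|^2\qquad(\theta\downarrow0).$$

For the Laplace slab, $S(t)=e^{-t}$, $a\equiv1$, $\|F\|^2=2$ and $x_\theta=1+\sqrt{2\log(1/\theta)}+o(1)$. The two-sided bound requested by JCG is therefore
$$W_2^2(\mu_\theta,\mu_{\theta'})\asymp\frac{(\theta-\theta')^2}{\theta}\,e^{-\sqrt{2\log(1/\theta)}},$$
and
$$W_2^2(\mu_\theta,\mu_0)\sim\frac2e\,\theta\,e^{-\sqrt{2\log(1/\theta)}}.\tag{5}$$

**Remark 3.1.** For $\rho=1$ and $c_k=1/3$, the truncation biases tabulated by JCG give $3.79\times10^{-5}$ for the total cost of coordinates 31 through 41. Summing the right side of (5) over these coordinates gives $3.69\times10^{-5}$.

## 4 Exact minimax risk

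### 4.1 Limit experiments

**Definition 4.1.** For $n>0$, let $r(n)=\inf_{\widehat f}\sup_{c\in I}\mathbb E_c\|\widehat f-f_c\|^2$ in the following experiment on $(0,\infty)$.

- If $a_*=0$, observe $dY(v)=f_c(v)\,dv+n^{-1/2}dW(v)$, where $W$ is a Brownian motion.
- If $0<a_*<\infty$, observe a Poisson process $(V_j)$ of intensity $n$ and the responses $f_c(V_j)+(\sigma/a_*)\xi_j$, with independent standard normal $\xi_j$.
- If $a_*=\infty$, observe the same process and the exact responses $f_c(V_j)$.

For large $N$, define the critical weight $\vartheta_N$ by
$$N\lambda_{\vartheta_N}=1\quad\text{if }a_*>0,\qquad Nw_{\vartheta_N}=\sigma^2\quad\text{if }a_*=0.$$
The critical coordinate index is $k_N=\vartheta_N^{-1/(2\rho)}$.

### 4.2 Statement of the result

**Theorem 4.1.** For every regular slab,
$$\mathcal R_N\sim K\,k_Nw_{\vartheta_N},\qquad K=\int_0^\infty y^{-2\rho b}\,r(y^{-2\rho b})\,dy\in(0,\infty).$$
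In particular, if $a_*>0$ and $t_N=P^{-1}(1/N)$, then
$$\mathcal R_N\sim K\,\frac{a(t_N)^2}{N}\,\{N S(t_N)\}^{1/(2\rho)}.\tag{6}$$

The analogy with a Gaussian sequence model would suggest the order
$$\mathcal B_N=\sum_k\min\{W_2^2(\mu_{c_+\theta_k},\mu_{c_-\theta_k}),\ \sigma^2/N\}.$$

**Corollary 4.2.** For a regular slab, $\mathcal R_N\asymp\mathcal B_N$ if $a_*<\infty$, and $\mathcal R_N/\mathcal B_N\to\infty$ if $a_*=\infty$.

### 4.3 Three explicit slabs

We have $t_N=\sqrt{2\log N}+o(1)$. For a Student slab, $S(t)\sim Ct^{-m}$ and $a(t)\sim t/m$. For a Gaussian slab, $w_\theta\sim C\theta^b\log^{-3/2}(1/\theta)$. Substitution in Theorem 4.1 gives the following table.

| Slab | $(\kappa,\beta,a_*)$ | $\mathcal R_N$ is asymptotic to a positive constant times |
|---|---|---|
| $N(0,\tau^2)$, $\tau^2>2$ | $(0,\tau^{-2},0)$ | $N^{-1}(N/\log^{3/2}N)^{(1-\tau^{-2})/(2\rho)}$ |
| Laplace | $(0,0,1)$ | $N^{-1+1/(2\rho)}\exp\{-\sqrt{2\log N}/(2\rho)\}$ |
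| Student, $m>2$ | $(1/m,0,\infty)$ | $N^{-1+1/(2\rho)}(\log N)^{1-m/(4\rho)}$ |

The Laplace row, whose constant is $K$ itself, answers the question of JCG. In the Student row the power of the logarithm is positive exactly when $m<4\rho$. As $m\downarrow2$, it increases to the power $1-1/(2\rho)$ that appears in their bound.

**Remark 4.1.** When $a_*=\infty$, the leading term of the risk does not depend on $\sigma$. For the Laplace slab, $K$ stays bounded away from zero as $\sigma\downarrow0$. Indeed, $r(n)$ is at least the risk in the noiseless Poisson experiment, which is positive because $(0,c_+)$ may contain no design point.

## 5 Least squares, unknown slabs and unpaired data

### 5.1 The grid estimator

For each $k\le d$, the estimator of JCG minimizes the squared error in (3) over a grid of log-odds values with mesh $h\le1$. The grid covers the interval
$$J_k=\Big[\log c_--1,\ \log\frac{c_+}{1-c_+}+1\Big]-2\rho\log k.$$
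For $k>d$ the estimator is the identity.

**Theorem 5.1.** For the Laplace slab, if $N$ is large and $d\ge k_N$, the maximal squared risk of this estimator is at most $C(\mathcal R_N+h^2)$.

Their tuning $d\asymp(N/\log N)^{1/(2\rho)}$, $h=O(\sqrt{\log N/N})$ is therefore rate-optimal.

### 5.2 Unknown slabs

Now let coordinate $k$ have target $(1-\delta_k)N(0,1)+\delta_k\nu_k$. The weights $0\le\delta_k\le c_+k^{-2\rho}$ and the slabs $\nu_k$ are all unknown, subject to
$$\nu_k(|y|>t)\le e^{-t}\qquad(t\ge0).$$
No smoothness is assumed. Let $\mathcal R_N^{\rm np}$ be the minimax squared risk over the resulting optimal maps.

**Theorem 5.2.** In model (1),
$$\mathcal R_N^{\rm np}\asymp N^{-1+1/(2\rho)}e^{-\sqrt{2\log N}/(2\rho)}+N^{-2/3}.$$

Thus infinitely many unknown slabs add only the cost of one monotone regression. Knowing that the slabs are Laplace improves the order of the risk exactly when $\rho\ge3/2$.

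### 5.3 Unpaired data

Define $\mathcal R_N^{\rm un}$ as $\mathcal R_N$, with the data replaced by $N$ independent noise-free draws from the target.

**Proposition 5.3.** For every regular slab, $\mathcal R_N^{\rm un}\asymp N^{-1}a(t_N)^2\{NS(t_N)\}^{1/(2\rho)}$.

By (6), noisy pairs and exact unpaired samples give the same order whenever $a_*>0$.

## 6 Limit on the rate without tail regularity

The approximation bound (2) holds for every slab. The exponent $1-1/(2\rho)$ does not.

**Theorem 6.1.**

(i) For every slab $\nu\ne N(0,1)$, $\mathcal R_N\le CN^{-1/2+1/(4\rho)}$.

(ii) For every positive sequence $\epsilon_N\to0$, there is a slab such that $\mathcal R_N\ge\epsilon_NN^{-1/2+1/(4\rho)}$ for infinitely many $N$.

## 7 Discussion

For regular slabs, the risk is determined by the tail of the slab near the largest design points. Its reciprocal hazard rate there decides whether the main obstacle is observation noise, lack of design points, or both.

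Several questions remain. The constant $K$ is characterized through one-parameter minimax problems, and we have no closed form for it. Theorem 5.1 concerns the order of the least-squares risk and makes no claim about its constant. Exact risks for light slabs outside Definition 2.1, adaptation to $\rho$, and dependent target coordinates are not treated here.

## References

- Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. B* 73, 629–662.
- Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* 35, 2421–2449.
- Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2217–2232.
- de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.
- Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electron. J. Stat.* 12, 4094–4137.
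- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.
- Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model. *Statist. Sci.* 23, 1–22.
- George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *J. Amer. Statist. Assoc.* 88, 881–889.
- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 1166–1194.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.
- Jin, X., Chan, K. and Ghosh, R. P. (2026). Sieve estimation of optimal transport maps from paired data in Gaussian spaces. arXiv:2609.09089.
- Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks. *Ann. Statist.* 32, 1594–1649.
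- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 966–998.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 1489–1501.
- Ponnoprat, D. and Imaizumi, M. (2025). Minimax rates of estimation for optimal transport map between infinite-dimensional spaces. arXiv:2505.13570.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

# Supplementary Material

## S1 Proof of the Wasserstein estimates

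### S1.1 Convergence of the rescaled displacement

Implicit differentiation gives, with $t=q_\theta(u)$,
$$\partial_\theta q_\theta(u)=\frac{S(t)-P(t)}{s_\theta(t)},\qquad du=-s_\theta(t)\,dt.\tag{S1}$$
For a regular slab, $|S-P|\le CS$. We also have
$$\int_t^\infty\frac{S^2}{s}\sim\frac{S(t)a(t)^2}{1-2\kappa},\qquad \int_0^t\frac{S^2}{p}\sim\frac{S(t)^2}{(1-2\beta)\,t^2P(t)}.\tag{S2}$$
For the first relation, $(Sa^2)'=-(1-2a')S^2/s$. Moreover $Sa^2\to0$, because eventually $a(t)\le\kappa't$ for some $\kappa'<1/2$, so that $S(t)=O(t^{-1/\kappa'})$. For the second, $(S^2/(tp))'\sim(1-2\beta)S^2/p$, and $p\sim tP$.

For $\theta\le\theta_0$ define
$$F_\theta(v)=\frac{(q_\theta-q_0)(\lambda_\theta v)}{a_\theta},\qquad G_\theta(v)=\frac{\theta\,(\partial_\theta q_\theta)(\lambda_\theta v)}{a_\theta},$$
and extend both by zero for $v\ge1/\lambda_\theta$.

**Lemma S1.** As $\theta\downarrow0$, $F_\theta\to F$ and $G_\theta\to G$ in $L^2(0,\infty)$, where $G\ge0$ and $G>0$ on $(0,1)$. If $\beta=0$, then also $\|a_\theta F_\theta1_{(v_0,\infty)}\|\to0$ for every $v_0>1$.

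*Proof.* **Pointwise limits.** Write $t=x_\theta+a_\theta y$ and $E(y)=(1+\kappa y)^{-1/\kappa}$, with $E(y)=e^{-y}$ when $\kappa=0$. Since $a'\to\kappa$, locally uniformly on $\{1+\kappa y>0\}$,
$$\frac{a(t)}{a_\theta}\to1+\kappa y,\qquad \frac{\theta S(t)}{\lambda_\theta}\to E(y),\qquad \frac{a_\theta\theta s(t)}{\lambda_\theta}\to\frac{E(y)}{1+\kappa y}.$$
If $\beta>0$, then $x_\theta a_\theta\to1/\beta$, so
$$P(t)/\lambda_\theta\to e^{-y/\beta},\qquad a_\theta p(t)/\lambda_\theta\to\beta^{-1}e^{-y/\beta}.$$
If $\beta=0$, then $x_\theta a_\theta\to\infty$. These last two ratios then tend to zero for $y>0$, and the first tends to infinity for small $y<0$.

Let $y_\theta(v)=(q_\theta(\lambda_\theta v)-x_\theta)/a_\theta$. Inverting the monotone function $S_\theta$ gives $y_\theta(v)\to y(v)$. Here $y=F$ if $\beta=0$, and $e^{-y/\beta}+e^{-y}=v$ if $\beta>0$. Likewise $(q_0(\lambda_\theta v)-x_\theta)/a_\theta\to-\beta\log v$. Thus $F_\theta\to F$ pointwise. Define
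$$G(v)=v^{-\kappa}1_{\{v<1\}}\quad(\beta=0),\qquad G(v)=\frac{e^{-y(v)}}{\beta^{-1}e^{-y(v)/\beta}+e^{-y(v)}}\quad(\beta>0).$$
By (S1), $G_\theta\to G$ wherever $G>0$.

**Convergence of $G_\theta$ in $L^2$.** With $t=q_\theta(\lambda_\theta v)$, we have $|G_\theta(v)|\le Ca(t)/a_\theta$. This is uniformly bounded on compact ranges of $v$. For fixed $v$ and small $\theta$, (S1) and (S2) give
$$\int_0^vG_\theta^2\le C\,\frac{\theta S(t)}{\lambda_\theta}\,\frac{a(t)^2}{a_\theta^2},\qquad \int_v^\infty G_\theta^2\le\frac{C}{a_\theta^2t^2}\,\frac{(\theta S(t)/\lambda_\theta)^2}{P(t)/\lambda_\theta}.$$
The first bound tends to $CE(y)(1+\kappa y)^2$ at $y=y(v)$, which vanishes as $v\downarrow0$ because $\kappa<1/2$. If $\beta>0$, the second tends to $C\beta^2e^{(1/\beta-2)y(v)}$, which vanishes as $v\to\infty$ because $\beta<1/2$.

If $\beta=0$ and $v>1$, then $t/x_\theta\to1$, $\theta S(t)/\lambda_\theta\to1$ and $P(t)/\lambda_\theta\to v-1$. Hence
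$$a_\theta^2\int_v^\infty G_\theta^2=O(x_\theta^{-2}),\tag{S3}$$
and in particular $\int_v^\infty G_\theta^2\to0$. In both cases, bounded convergence now gives $G_\theta\to G$ in $L^2$.

**Convergence of $F_\theta$ in $L^2$.** Put $f_{\theta,c}(v)=(q_{c\theta}-q_0)(\lambda_\theta v)/a_\theta$ and $g_{\theta,c}=c\,\partial_cf_{\theta,c}$. Then
$$f_{\theta,c}(v)=\frac{a_{c\theta}}{a_\theta}F_{c\theta}\Big(\frac{\lambda_\theta v}{\lambda_{c\theta}}\Big),\qquad g_{\theta,c}(v)=\frac{a_{c\theta}}{a_\theta}G_{c\theta}\Big(\frac{\lambda_\theta v}{\lambda_{c\theta}}\Big).\tag{S4}$$
By (4), $g_{\theta,c}\to G(\cdot/c^b)$ in $L^2$. For $c\le1$ we have $\|g_{\theta,c}\|^2\le Cw_{c\theta}/w_\theta\le Cc^{1/2}$. Therefore $F_\theta=\int_0^1g_{\theta,c}\,dc/c$ converges in $L^2$, necessarily to $F$. Finally, if $\beta=0$,
$$\|a_\theta F_\theta1_{(v_0,\infty)}\|\le\int_0^1c^{-3/4}\,\|a_{c\theta}G_{c\theta}1_{(v_0,\infty)}\|\,dc\to0$$
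by (S3). ∎

Let $I'$ be a compact subinterval of $(0,\infty)$. The lemma and (S4) give
$$\sup_{c\in I'}\|f_{\theta,c}-f_c\|\to0,\tag{S5}$$
and $g_{\theta,c}$ also converges uniformly on $I'$. Since $\int_0^1G(v/c^b)\,dv$ is bounded below on $I'$, for small $\theta$ we obtain
$$\int_0^1(f_{\theta,c}-f_{\theta,c'})\,dv\ge C^{-1}(c-c'),\qquad c'\le c\text{ in }I'.\tag{S6}$$

### S1.2 Proof of Theorem 3.1

The limit follows from (S5).

For the upper bound, Lemma S1 and the estimate $\|\partial_\theta q_\theta\|^2\le C\theta^{-1}\int_0^\infty S^2/s$ give
$$\|\theta\,\partial_\theta q_\theta\|^2\le Cw_\theta,\qquad0<\theta\le1.\tag{S7}$$
Since $w_{c\theta}\le Cc^{1/2}w_\theta$ for $c\le1$,
$$\|q_\theta-q_{\theta'}\|\le C\sqrt{w_\theta}\int_{\theta'/\theta}^1c^{-3/4}\,dc\le C\sqrt{w_\theta}\,(1-\theta'/\theta).$$

For the lower bound, first let $\theta$ be small and put $c=\theta'/\theta$. If $c\ge1/2$, use (S6) and the Cauchy–Schwarz inequality. If $c<1/2$, then $\|f_{\theta,1}\|\to\|F\|>0$, while $\|f_{\theta,c}\|\le2^{-1/4}(\|F\|+o(1))$ uniformly in $c$. The triangle inequality gives the bound.

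It remains to treat $\theta$ bounded away from zero. Choose $u_0$ such that $S>P$ on $[q_0(u_0),\infty)$. By (S1), for $0<\theta<1$,
$$\frac{d}{d\theta}\int_0^{u_0}q_\theta\,du=\int_{q_\theta(u_0)}^\infty(S-P)\,dt\ge\int_{q_1(u_0)}^\infty(S-P)\,dt>0.\tag{S8}$$
Thus $\|q_\theta-q_{\theta'}\|\ge C^{-1}|\theta-\theta'|$, which completes the proof. ∎

## S2 Proof of the exact minimax risk

### S2.1 Reduction to one coordinate

Consider an experiment $(Q_c)_{c\in I}$ with Hilbert-space targets $\psi_c$ of norm at most $B$. Estimators may be confined to the ball of radius $B$. Let $R(A)$ be the minimax squared risk over $A\subseteq I$. For finite $A$, the minimax theorem gives
$$R(A)=\max_\pi\int\min_\psi\sum_{c\in A}\pi_c\ell_c\|\psi-\psi_c\|^2\,d\bar Q.\tag{S9}$$
Here $\pi$ ranges over priors on $A$, $\bar Q=\sum_{c\in A}Q_c$, and $\ell_c=dQ_c/d\bar Q$. If $A$ is $\eta$-dense in $I$, then
$$0\le R(I)-R(A)\le\sup_{|c-c'|\le\eta}\big\{4B^2\,\mathrm{TV}(Q_c,Q_{c'})+4B\|\psi_c-\psi_{c'}\|\big\}.\tag{S10}$$

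Let $R_N(\theta)$ be the minimax risk for one coordinate of (3) with weight $c\theta$, $c\in I$. In that experiment, Pinsker's inequality gives
$$\mathrm{TV}(Q_c,Q_{c'})\le\frac{\sqrt N}{2\sigma}\,W_2(\mu_{c\theta},\mu_{c'\theta}).\tag{S11}$$
By (S9)–(S11), $R_N(\theta)$ is the supremum of Bayes risks over finitely supported priors. Bayes risks add under product priors, and coordinatewise estimators can be combined. Hence
$$\mathcal R_N=\sum_kR_N(\theta_k).\tag{S12}$$

For small $\theta$, rescale one coordinate by $V_i=U_i/\lambda_\theta$ and $\widetilde Y_i=Y_i/a_\theta$. Then
$$\widetilde Y_i=f_{\theta,c}(V_i)+(\sigma/a_\theta)\xi_i,$$
with $V_i$ uniform on $(0,1/\lambda_\theta)$. The minimax risk for $f_{\theta,c}$ is $R_N(\theta)/w_\theta$.

### S2.2 A uniform upper bound

**Lemma S2.** For all sufficiently small $\theta$ and all $N$,
$$R_N(\theta)\le C\min\{w_\theta,\ (\sigma^2+a_\theta^2)/N\}.$$
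For each fixed $\theta\in(0,1]$, $R_N(\theta)=O(1/N)$.

*Proof.* The zero estimate of the displacement gives $Cw_\theta$.

The statistic $(N\lambda_\theta)^{-1}\sum_i\widetilde Y_i1_{\{V_i\le1\}}$ has mean $\int_0^1f_{\theta,c}$ and variance at most $C(1+\sigma^2/a_\theta^2)/(N\lambda_\theta)$. Project it onto the range of its mean over $c\in I$, and invert. By (S6), the resulting $\widehat c$ has mean squared error at most a constant times this variance bound. By Theorem 3.1, the plug-in loss is at most $Cw_\theta(\widehat c-c)^2$. This proves the first assertion.

For fixed $\theta$, apply the same argument to $N^{-1}\sum_iY_i1_{\{U_i\le u_0\}}$, using (S8). ∎

### S2.3 Convergence at the critical scale

**Lemma S3.** Let $N\to\infty$ and $\theta\to0$. Suppose that $N\lambda_\theta\to n$ if $a_*>0$, and that $Nw_\theta/\sigma^2\to n$ if $a_*=0$, where $0<n<\infty$. Then $R_N(\theta)/w_\theta\to r(n)$.

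*Proof when $a_*<\infty$.* Here $Nw_\theta$ is bounded. By Theorem 3.1 and (S11), the rescaled targets are Lipschitz in $c$, and so are the laws in total variation, uniformly in $N$. The same holds in the limit experiment. By (S10), it suffices to prove convergence for a fixed finite set $A\subset I$.

Given the design, the log-likelihood ratios form a Gaussian vector under each $Q_c$. Its mean and covariance are linear functions of the matrix
$$\Delta_N(c,c')=\frac{a_\theta^2}{\sigma^2}\sum_{i\le N}(f_{\theta,c}-f_{\theta,c'})^2(V_i),\qquad c,c'\in A.$$
By (S5), the summand converges in $L^1(0,\infty)$ to $(f_c-f_{c'})^2$. For any integrable $\chi$,
$$\mathbb E\Big|\frac{a_\theta^2}{\sigma^2}\sum_i\chi(V_i)\Big|\le\frac{Nw_\theta}{\sigma^2}\|\chi\|_{L^1}.$$
To identify the limit law, we may therefore approximate the summands by fixed continuous functions $\chi$ of compact support.

If $a_*>0$, the design converges to a Poisson process of intensity $n$. The weighted sums then converge jointly in law to $(a_*/\sigma)^2\sum_j\chi(V_j)$. If $a_*=0$, their means tend to $n\int\chi$ and their variances are $O(a_\theta^2)\to0$. In either case, $\Delta_N$ converges in law to the corresponding matrix of the limit experiment.

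Consequently the law of $(\ell_c)_{c\in A}$ under $\bar Q$ converges weakly. The integrands in (S9) are continuous in $(\pi,\ell)$ on a product of simplices, and converge uniformly by (S5). The Bayes risks thus converge uniformly in $\pi$, and their maxima converge.

*Proof when $a_*=\infty$.* Now $\beta=0$ and $b=1$, and $f_c(v)>0$ exactly when $v<c$. Let $V$ be the smallest design point.

In the limit experiment, the response at $V$ determines $c$ if $V<c$. Otherwise all responses vanish. Averaging an estimator over the remaining design points and applying Jensen's inequality gives
$$r(n)=\inf_{(\widehat f_v)}\ \sup_{c\in I}\int_c^\infty\|\widehat f_v-f_c\|^2\,ne^{-nv}\,dv.\tag{S13}$$
The infimum is over measurable families in a fixed ball of $L^2$. In the finite experiment, the density of $V$ is bounded by $N\lambda_\theta$ and converges in $L^1$ to $ne^{-nv}$.

For the lower bound, fix $\epsilon>0$ and let $Q_0$ be the law with zero regression function. The conditional Kullback–Leibler divergence between $Q_c$ and $Q_0$, integrated over designs with $V>(1+\epsilon)c$, is at most
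$$\frac{N\lambda_\theta}{2\sigma^2}\int_{(1+\epsilon)c}^\infty a_\theta^2f_{\theta,c}^2\,dv.$$
This tends to zero uniformly in $c$, by (S4) and the last assertion of Lemma S1. For an estimator $\widehat f$ in the fixed ball, set $\widehat f_v=\mathbb E_0[\widehat f\mid V=v]$. Pinsker's and Jensen's inequalities give, uniformly in $c$ and $\widehat f$,
$$\begin{aligned}\mathbb E_c\|\widehat f-f_{\theta,c}\|^2&\ge\mathbb E_0\big[\|\widehat f-f_c\|^2;\ V>(1+\epsilon)c\big]-o(1)\\&\ge\int_c^\infty\|\widehat f_v-f_c\|^2\,ne^{-nv}\,dv-C\epsilon-o(1).\end{aligned}$$
Hence the lower limit of the minimax risk is at least $r(n)$.

For the upper bound, take a family $(\widehat f_v)$ within $\epsilon$ of the infimum in (S13). Let $\widetilde Y$ be the response at $V$. By (S5), the bound on the density of $V$, and $\sigma/a_\theta\to0$, we have $\widetilde Y-f_c(V)\to0$ in probability, uniformly in $c$.

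If $\widetilde Y\le\epsilon$, output $\widehat f_V$. Otherwise output $f_{\widehat c}$, where $\widehat c$ is the projection of $V/E(\widetilde Y)$ onto $I$. The event $0<f_c(V)\le2\epsilon$ has probability $O(\epsilon)$. So, outside an event of probability $O(\epsilon)+o(1)$, the first output is used exactly when $V\ge c$. When $V<c$, we have $V/E(f_c(V))=c$, so the second output is uniformly consistent. Losses are bounded, and the maximal risk is therefore at most $r(n)+O(\epsilon)+o(1)$. ∎

### S2.4 Proofs of Theorem 4.1 and Corollary 4.2

In all three cases, $w_{\vartheta_N}\asymp(\sigma^2+a_{\vartheta_N}^2)/N$ and $k_N\to\infty$. By Lemma S2, any fixed number of terms of (S12) is negligible relative to $k_Nw_{\vartheta_N}$.

Write $y=k/k_N$, so that $\theta_k=\vartheta_Ny^{-2\rho}$. Choose $0<\epsilon<\min\{1,2\rho b-1\}$. By (4) and Lemma S2, for all $k$ beyond a fixed index and all large $N$,
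$$\frac{R_N(\theta_k)}{w_{\vartheta_N}}\le C\begin{cases}y^{-\epsilon},&y\le1,\\ y^{-2\rho b+\epsilon},&y>1.\end{cases}\tag{S14}$$
This bound is decreasing and integrable. For fixed $y>0$ and $k=\lceil yk_N\rceil$, (4) and Lemma S3 give
$$R_N(\theta_k)/w_{\vartheta_N}\to y^{-2\rho b}\,r(y^{-2\rho b}).$$
Dominated convergence in (S12) proves the asymptotic formula and $K<\infty$. In each limit experiment, $c_-$ and $c_+$ have distinct targets and laws that are not mutually singular. Hence $r(n)>0$ and $K>0$.

The terms of $\mathcal B_N$ obey the same bound (S14). Thus
$$\frac{\mathcal B_N}{k_Nw_{\vartheta_N}}\to\int_0^\infty\min\{y^{-2\rho b}\|f_{c_+}-f_{c_-}\|^2,\ L\}\,dy,\qquad L=\lim_N\frac{\sigma^2}{Nw_{\vartheta_N}}.$$
The three cases give $L=1$, $L=\sigma^2/a_*^2$ and $L=0$, respectively. This proves the corollary. ∎

## S3 Proofs for Section 5

### S3.1 Proof of Theorem 5.1

Fix $k\le d$ and put $w=w_{\theta_k}$. Let $\eta^*$ be the true log-odds, let $\theta(\eta)=e^\eta/(1+e^\eta)$, and put $g_\eta=q_{\theta(\eta)}-q_{\delta_k}$. On $J_k$ we have $\theta(\eta)\asymp\theta_k$ and $1-\theta(\eta)\asymp1$. Theorem 3.1, (S7) and (S1) give
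$$\|g_\eta\|^2\asymp w(\eta-\eta^*)^2,\qquad\|\partial_\eta g_\eta\|^2\le Cw,\qquad|g_\eta|+|\partial_\eta g_\eta|\le C.$$
The last bound is also Proposition 6.4 of JCG. The loss is always at most $Cw$, so suppose $Nw\ge1$.

The excess empirical contrast equals $\|g_\eta\|^2+\int_{\eta^*}^\eta H$. Here $H(\eta)$ is the centered average of the variables
$$2\{g_\eta(U_i)-\sigma\xi_i\}\,\partial_\eta g_\eta(U_i).$$
Their second and fourth moments are at most $Cw$. Therefore
$$\mathbb EH(\eta)^4\le C(w^2/N^2+w/N^3)\le Cw^2/N^2.$$

Compare the minimizer $\widehat\eta$ with a grid point within $h$ of $\eta^*$. If $z\ge C_1h$ for a large constant $C_1$, the event $z\le|\widehat\eta-\eta^*|<2z$ implies
$$\int_{J_k\cap[\eta^*-2z,\,\eta^*+2z]}|H|\ge C^{-1}wz^2.$$
By the Minkowski and Markov inequalities, this has probability at most $C(Nwz^2)^{-2}$. Summing over dyadic multiples $z$ of $\max\{C_1h,(Nw)^{-1/2}\}$ gives
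$$\mathbb E\|g_{\widehat\eta}\|^2\le C(N^{-1}+wh^2).$$

For $k>d\ge k_N$, the loss is at most $Cw_{\theta_k}$, and $w_{\theta_k}\le1/N$. Since $\sum_kw_{\theta_k}<\infty$, the total risk is at most $C(\mathcal B_N+h^2)$. Corollary 4.2 finishes the proof. ∎

### S3.2 Proof of Theorem 5.2

**Two standard facts.** First, suppose that the regression function $f$ and all members of a finite class $\mathcal G$ are bounded by $\Omega$. Least squares over $\mathcal G$ then has risk at most
$$3\min_{g\in\mathcal G}\|g-f\|^2+C(\sigma^2+\Omega^2)(1+\log|\mathcal G|)/N.$$
This is the Bernstein argument in the proof of Theorem 6.5 of JCG.

Second, monotone functions with values in $[0,1]$ have $L^2(Q)$ metric entropy at most $C/\eta$ at radius $\eta$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Suppose now that $f$ has supremum norm and total variation at most $\Omega$ on an interval of length at most $u$. Writing $f$ as a difference of monotone functions gives an $\eta$-net of log-cardinality at most $C\Omega\sqrt u/\eta$. Take $\eta=\sqrt u\,\{\Omega(1+\Omega^2)/(Nu)\}^{1/3}$, and use the zero estimator if $\eta>\Omega\sqrt u$. The risk on the interval is at most
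$$Cu\min\Big\{\Omega^2,\ \Big(\frac{\Omega(1+\Omega^2)}{Nu}\Big)^{2/3}\Big\}.\tag{S15}$$

**Variation on dyadic intervals.** Let $u_j=2^{-j}$ and $A_j=e^{-q_0(u_j)}/u_j$ for $j\ge0$. Note that $\inf_jA_j>0$. Let $q$ be the inverse tail function of the $k$th target. We claim that, on $(u_j/2,u_j]$, the function $q-q_0$ has supremum norm and variation at most
$$\Omega_{jk}=C\log(1+\theta_kA_j).\tag{S16}$$

The function $\Lambda(y)=q_0(e^{-y})$ has bounded first and second derivatives on $[0,\infty)$, because the Gaussian Mills ratio and its derivative are bounded there. Put
$$\zeta(u)=\delta_k\,\nu_k(|y|>q(u)),\qquad\psi(u)=\frac{1-\zeta(u)/u}{1-\delta_k}.$$
The function $\zeta$ is nondecreasing, and $P(q(u))=u\psi(u)$. Hence
$$q(u)-q_0(u)=\Lambda\big(\log(1/u)-\log\psi(u)\big)-\Lambda\big(\log(1/u)\big).$$
Since $\psi\le3/2$, we have $q\ge q_0-C$. It follows that $\zeta(u)/u\le C\theta_kA_j$ on the interval.

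If $\theta_kA_j$ is below a small constant, then $\log\psi$ has supremum norm and variation at most $C\theta_kA_j$. The function $\Gamma(y,z)=\Lambda(y+z)-\Lambda(y)$ satisfies $|\Gamma|+|\partial_y\Gamma|\le C|z|$ and $|\partial_z\Gamma|\le C$. This gives (S16) in that case.

Otherwise, the inequality $u\le P(q(u))+\delta_ke^{-q(u)}$ implies
$$q(u)\le\max\{q_0(u/2),\ \log(2\theta_k/u)\}\le q_0(u)+C+\log_+(\theta_kA_j).$$
Both $q$ and $q_0$ are monotone, and $q_0$ varies by at most $C$ on the interval. This again gives (S16).

**Summation.** Estimate separately on each interval and in each coordinate. For $0\le\alpha\le2/3$, the minimum in (S15) is at most $(Nu)^{-\alpha}\Omega^{2-2\alpha}(1+\Omega^2)^\alpha$. If also $\alpha<1-1/(4\rho)$, comparison with an integral gives
$$\sum_k\Omega_{jk}^{2-2\alpha}(1+\Omega_{jk}^2)^\alpha\le CA_j^{1/(2\rho)}.$$
Applying this with exponents $0$ and $\alpha$, we obtain
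$$\mathcal R_N^{\rm np}\le C\sum_{j\ge0}u_j^{1-1/(2\rho)}e^{-q_0(u_j)/(2\rho)}\min\{1,(Nu_j)^{-\alpha}\}.$$

If $\rho\ge3/2$, take $\alpha=2/3$. Since $q_0(u_j)\asymp\sqrt j$, the sum is $O(N^{-2/3})$.

If $\rho<3/2$, take $1-1/(2\rho)<\alpha<\min\{2/3,\,1-1/(4\rho)\}$. We have $q_0(u_{j+1})-q_0(u_j)\to0$. Beyond a fixed index, the terms therefore grow geometrically until $u_j\asymp1/N$ and then decay geometrically. The sum has order $N^{-1+1/(2\rho)}e^{-t_N/(2\rho)}$, as required.

**Lower bound.** The class contains the Laplace model, so Theorem 4.1 gives the first term. For the second, vary only the first slab and take $\delta_1=c_+$.

Let $h=1/\lceil N^{1/3}\rceil$ and $\chi(x)=\min\{x,1-x\}_+$. For $\omega\in\{0,1\}^{1/h}$, set
$$\nu_1(|y|>t)=e^{-t}-\tfrac12e^{-2}\,h\sum_{j=0}^{1/h-1}\omega_j\,\chi\Big(\frac{t-1}{h}-j\Big).$$
These are admissible tail functions. The corresponding mixture tails agree at the points $1+jh$, and their slopes on $[1,2]$ are bounded away from zero and infinity.

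Changing $\omega_j$ therefore changes $q$ on one of $1/h$ fixed disjoint intervals, by a squared norm of order $h^3$. The Kullback–Leibler divergence is $O(Nh^3)=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of order at least $h^2\asymp N^{-2/3}$. ∎

### S3.3 Proof of Proposition 5.3

Let $Q_k^\pm$ be the laws of the data in coordinate $k$ when $c_k=c_\pm$. In either observation model and for any slab, the product of uniform two-point priors bounds the minimax risk below by
$$\frac14\sum_kW_2^2(\mu_{c_+\theta_k},\mu_{c_-\theta_k})\,\{1-\mathrm{TV}(Q_k^+,Q_k^-)\}.\tag{S17}$$

In this proof, define $\vartheta_N$ by $N\lambda_{\vartheta_N}=1$ for every value of $a_*$, and let $k_N=\vartheta_N^{-1/(2\rho)}$. The asserted order is then $k_Nw_{\vartheta_N}$.

The number of observations of absolute value greater than $x_\theta$ is binomial with success probability $\lambda_\theta\{1+c(1-\theta)\}$. It yields $\widehat c\in I$ with $\mathbb E(\widehat c-c)^2\le C/(N\lambda_\theta)$. By Theorem 3.1, the coordinate risk is at most $C\min\{w_\theta,a_\theta^2/N\}$, which satisfies (S14).

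Each of the finitely many initial coordinates has risk $O(1/N)$, using any threshold at which $S\ne P$. These terms are negligible, since $k_Na_{\vartheta_N}^2\to\infty$ by (4). Summation gives the upper bound.

For the lower bound, $s(t)+p(t)\le C(1+t)S(t)$. By (S2), the squared Hellinger distance between $\mu_{c\theta}$ and $\mu_0$ is at most
$$\theta^2\int_0^{x_\theta}\frac{(s-p)^2}{p}+S_{c\theta}(x_\theta)+P(x_\theta)\le C\lambda_\theta.$$
For $k\ge k_N$ this is at most $C/N$, so $1-\mathrm{TV}(Q_k^+,Q_k^-)$ is bounded below. The terms of (S17) with $k_N\le k\le2k_N$ give the result. ∎

## S4 Proof of Theorem 6.1

(i) Choose $\omega$ at which the characteristic functions of $\nu$ and $N(0,1)$ differ. Then $\mathbb E\cos(\omega X_{ik})$ is affine in $\delta_k$, with a nonzero slope that does not depend on $k$. Inverting the sample mean and projecting onto $\theta_kI$ gives
$$\mathbb E|\widehat\delta_k-\delta_k|\le C\min\{N^{-1/2},\ k^{-2\rho}\}.$$
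Apply (2) and sum over $k$.

(ii) The slab densities form a complete metric space under the distance $\int(1+y^2)|g-g'|\,dy$. Denote (S17), in the paired model, by $L_N(\nu)$.

Weak convergence of slabs implies pointwise convergence of $q_\theta$ for $\theta\le1/3$, because $S_\theta$ is continuous and strictly decreasing. By Scheffé's lemma, the laws $Q_k^\pm$ then converge in total variation. Convergence in the weighted metric also implies convergence in $W_2$. Each term of $L_N$ is therefore continuous, and $L_N$ is lower semicontinuous. Hence the sets
$$O_j=\{\nu:\ L_N(\nu)>\epsilon_NN^{-1/2+1/(4\rho)}\text{ for some }N\ge j\}$$
are open. By Baire's theorem, it suffices to show that each is dense.

Slabs with bounded, compactly supported densities are dense. Fix such a slab $\nu_0$ and a number $\eta>0$. Talagrand's (1996) inequality $W_2^2(\mu,\mu_0)\le2\,\mathrm{KL}(\mu\|\mu_0)$ gives, for its mixtures,
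$$W_2^2(\mu_\theta,\mu_0)\le2\theta^2\chi^2(\nu_0\|\mu_0)\le C\theta^2.$$
By (S11), $\mathrm{TV}(Q_k^+,Q_k^-)\le1/2$ under this slab whenever $k\ge CN^{1/(4\rho)}$.

Now define
$$\nu^R=(1-\eta R^{-2})\,\nu_0+\eta R^{-2}\,\mathrm{Unif}\{y:R\le|y|\le R+1\}.$$
For large $R$, this slab lies within $2\eta$ of $\nu_0$. It converges weakly to $\nu_0$ as $R\to\infty$.

For fixed $k$, any coupling of its two mixtures $\mu_{c_\pm\theta_k}$ must move mass at least $(c_+-c_-)\theta_k\eta R^{-2}-P(\sqrt R)$ from $\{|y|\ge R\}$ into $\{|y|<\sqrt R\}$. Thus
$$\liminf_{R\to\infty}W_2^2(\mu_{c_+\theta_k},\mu_{c_-\theta_k})\ge(c_+-c_-)\,\theta_k\eta.$$
For each $N$, Fatou's lemma gives
$$\liminf_{R\to\infty}L_N(\nu^R)\ge\frac{(c_+-c_-)\eta}{8}\sum_{k\ge CN^{1/(4\rho)}}k^{-2\rho}\ge\epsilon'N^{-1/2+1/(4\rho)},$$
where $\epsilon'>0$ does not depend on $N$. Choose $N\ge j$ with $\epsilon_N<\epsilon'$, and then choose $R$ large. This gives $\nu^R\in O_j$. So each $O_j$ is dense, and any slab in $\bigcap_jO_j$ has the required property. ∎
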